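# How Intersectional Must Constraints Be? A Square-Root Law for Selection Under Implicit Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A biased decision maker can be steered toward better candidates by lower-bound constraints on the groups they undervalue. When $p$ groups overlap and their biases multiply, constraints on single groups are known to lose utility, while constraints on all $2^p$ intersections recover almost all of it. We study the range in between, where each constraint may mention at most $k$ groups. For bias parameters bounded away from $0$ and $1$, we show that recovering a $1-\varepsilon$ fraction of the optimal utility takes $k=\Theta\big(\sqrt{p\log(1/\varepsilon)}\big)$. This order suffices however the groups overlap, and it is needed even when all intersections have the same size. In that case, no constraints with $k=o(\sqrt p)$ do asymptotically better than a lottery. Proportional constraints can need order $\Omega(p)$. The main tool is a new Littlewood–Offord-type inequality: a low-degree polynomial on the Boolean cube is rarely within a constant factor of the exponential of a linear form.

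## 1 Introduction

Evaluators in hiring and admissions often underrate members of particular groups without intending to. Kleinberg and Raghavan [9] model such *implicit bias* by a factor that scales down the perceived utility of each affected candidate. They show that requiring the selection of affected candidates can raise the true, or *latent*, utility of the outcome. Celis, Mehrotra, and Vishnoi [3] extend the model to $p$ overlapping groups, where a candidate faces the product of the factors of their groups.

In this model, Mehrotra, Pradelski, and Vishnoi [11] compare two kinds of policy. The first places a lower bound on each group, and loses a constant fraction of the utility already for $p=2$. The second places a lower bound on each of the $2^p$ intersections, and loses a vanishing fraction.

These are the two ends of a hierarchy. An institution that records many attributes typically cross-tabulates a few at a time, and a regulator who sees only these tables can enforce only constraints on their entries. Say that a constraint has *order* $k$ if it mentions at most $k$ groups. The bias is a polynomial of degree $p$ in the membership indicators, which suggests that the order must be close to $p$. Yet it has only $p$ parameters, which suggests that pairs or triples might do.

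> *How many attributes must the constraints consider at once in order to recover the latent utility?*

### 1.1 Our Contributions

We answer this question up to constant factors for large candidate pools. For this summary, suppose that the bias parameters are bounded away from $0$ and $1$.

First, if group memberships are independent, all constraints of order $o(\sqrt p)$ yield asymptotically the utility of a uniformly random selection (Theorem 3.1). For two groups, uniform utilities, and a selection rate of one half, [11] obtain a bound that tends to $8/9$ as the bias becomes extreme. They ask whether it falls as $p$ grows. It falls to exactly $2/3$, for any fixed amount of bias per group, even if constraints on all pairs, all triples, or all tuples of size $o(\sqrt p)$ are allowed.

Second, order $O\big(\sqrt{p\log(1/\varepsilon)}\big)$ recovers a $1-\varepsilon$ fraction of the utility for every overlap structure (Theorem 3.3). This is optimal in both $p$ and $\varepsilon$. More precisely, the worst-case order is governed by the square root of the total log-bias (Corollary 3.4).

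Third, we consider policy makers who do not know the bias. If all groups face the same unknown bias, the square-root order still suffices (Theorem 3.5). In the same setting, proportional constraints can be no better than a lottery until their order is linear in $p$ (Theorem 3.6).

### 1.2 Related Work

**Constraints and intersectionality.** The closest work is [11]. Its negative result exchanges candidates among four intersections while preserving the two group totals, and it shows that the loss disappears when the bias is additive at the selection threshold. Lemma 5.1 extends that reasoning to order $k$. In a different model, Carvalho, Pradelski, and Williams [2] show that non-intersectional policies generically fail to achieve representative outcomes. Both works compare the two ends of the hierarchy. We know of no earlier bound on the order needed to recover utility.

**Probabilistic polynomials.** Razborov [14] and Smolensky [15] initiated degree lower bounds for polynomials that *equal* a given function on most inputs. Alman and Williams [1] give optimal constructions for symmetric functions by sampling coordinates at geometrically spaced rates. Lemma 5.5 is a weighted form of their sampling scheme. Our lower bound must handle polynomials that are only within a constant factor of the target, on a possibly small fraction of the inputs.

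**Anti-concentration.** The case $k=0$ of Theorem 3.2(a) is a form of the Erdős–Littlewood–Offord inequality [5]. Its polynomial versions [6, 12] concern small intervals around a constant, and necessarily deteriorate exponentially with the degree. The recent influence bounds for rational functions [6] and polynomial threshold functions [13] are linear in the degree, but control one scale of values at a time. Our target ranges over about $\sqrt p$ scales.

From [6, 13] we take the idea of multiplying each space of low-degree polynomials by the given polynomial and summing over all degrees. The new step is a comparison of these spaces with exponentially weighted ones (Lemma 5.4). The passage from that lemma to anti-concentration follows the concentration-inequality technique of Stein's method [4].

## 2 Model

*Notation.* We write $V_k$ for the space of real polynomials of degree at most $k$, viewed as functions on the cube, and $|\sigma|$ for the number of ones in $\sigma\in\{0,1\}^p$. The letters $C,c$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on the quantities $\mathcal D,\eta,\rho$ below.

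### 2.1 Groups and Implicit Bias

There are $m$ candidates and $p$ groups. The intersection $I_\sigma$ consists of the candidates whose membership vector is $\sigma\in\{0,1\}^p$. A *population* is a probability distribution $\pi$ on $\{0,1\}^p$. We fix $\pi$ and $\eta\in(0,1)$, and let $m\to\infty$ with $\big||I_\sigma|-m\pi_\sigma\big|<1$. The number to be selected is $n=\lfloor\eta m\rfloor$. For $0<\rho\le 1/2$, we call $\pi$ *$\rho$-independent* if it is a product distribution with all marginals in $[\rho,1-\rho]$.

Latent utilities are independent draws from a distribution $\mathcal D$ with distribution function $F$.

**Assumption 1.** The density of $\mathcal D$ lies between two positive constants on an interval $[w_0,1]$, where $w_0\ge0$, and vanishes elsewhere.

Up to scaling, this covers uniform, truncated normal, and truncated power-law utilities.

Group $i$ has a bias parameter $\beta_i=e^{-\lambda_i}\in(0,1]$. A candidate in $I_\sigma$ with latent utility $w$ has observed utility $b(\sigma)w$, where
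$$b(\sigma)=\prod_i\beta_i^{\sigma_i}=e^{-\ell(\sigma)},\qquad \ell(\sigma)=\sum_i\lambda_i\sigma_i .$$
We assume that some $\beta_i<1$, and measure the bias by
$$B=\sum_i\lambda_i\qquad\text{and}\qquad s=\Big(\sum_i\min\{\lambda_i,1\}^2\Big)^{1/2}.$$

### 2.2 Constraints of Order $k$

A *cell of order $k$* is a set of candidates defined by prescribing at most $k$ coordinates of $\sigma$. A *policy of order $k$* specifies, for each large $m$, jointly satisfiable lower bounds on the numbers selected from these cells. The decision maker then selects $n$ candidates of maximum total observed utility subject to the bounds. Order $1$ includes the non-intersectional constraints of [11], and order $p$ includes the intersectional ones.

A *rate vector* $x$ assigns a number $x_\sigma\in[0,1]$ to each $\sigma$ in the support of $\pi$ and satisfies $\mathbb E_\pi x=\eta$. Given a rate vector $x^\circ$, choose integers $0\le K_\sigma\le|I_\sigma|$ with sum $n$ and $K_\sigma/|I_\sigma|\to x^\circ_\sigma$. The order-$k$ policy with *target* $x^\circ$ sets the bound for each cell to the sum of $K_\sigma$ over that cell. These bounds must be met with equality, since the bounds for any fixed set of coordinates sum to $n$. The *proportional policy* has target $x^\circ\equiv\eta$.

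### 2.3 Utility Ratio

As in [11], the *utility ratio* is the expected ratio of the latent utility selected to the largest latent utility of any $n$ candidates. Let $\underline{\mathscr R}$ and $\overline{\mathscr R}$ be its lower and upper limits as $m\to\infty$. Let $k^\star(\pi,\beta,\varepsilon)$ be the least order of a policy with $\underline{\mathscr R}\ge1-\varepsilon$.

For $t\in[0,1]$, put $Q(t)=F^{-1}(1-t)\in[w_0,1]$ and $U(t)=\int_0^tQ$. Then $Q$ is continuous and strictly decreasing, so $U$ is strictly concave. Selecting the best $t$ fraction of a large set yields utility $U(t)$ per member of the set. A lottery has limiting ratio
$$\mathscr R_0=\frac{\eta\,U(1)}{U(\eta)}<1 .$$
For utilities uniform on $[0,1]$, this is $1/(2-\eta)$.

## 3 Results

### 3.1 Low-Order Constraints Are No Better Than a Lottery

**Theorem 3.1 (Failure of low-order constraints).** *Let $\pi$ be $\rho$-independent. Every policy of order $k$ satisfies*
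$$\mathscr R_0\le\underline{\mathscr R}\le\overline{\mathscr R}\le\mathscr R_0+C\sqrt{\frac{k+1}{s}}.$$
*If $k+1\le s^2/C$, it also satisfies $\overline{\mathscr R}\le1-\exp\big(-C(1+k^2/s^2)\big)$.*

For example, if all intersections have equal size and all $\beta_i=0.99$, then $s=\Theta(\sqrt p)$. With uniform utilities and $\eta=1/2$, the best ratio at order $o(\sqrt p)$ tends to $2/3$.

*Information available to the policy maker.* The theorem holds even if the bounds are chosen with knowledge of $\beta$ and of all realized latent utilities.

Theorem 3.1 rests on the following statement about polynomials.

**Theorem 3.2 (Polynomials rarely track an exponential).** *Let $\pi$ be $\rho$-independent, let $q\in V_k$ and $R\ge1$, and put*
$$A=\{\sigma: e^{-R}\,b(\sigma)\le|q(\sigma)|\le e^{R}\,b(\sigma)\}.$$
*For a constant $C$ depending only on $\rho$:*

*(a) $\pi(A)\le C\big(\sqrt{k/s}+R/s\big)$.*

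*(b) If $k+R\le s^2/C$, then $1-\pi(A)\ge\exp\big(-C(1+(k+R)^2/s^2)\big)$.*

### 3.2 Square-Root Order Recovers the Latent Utility

**Theorem 3.3 (Recovery for every population).** *For all $\pi$, $\beta$, and $\varepsilon\in(0,1)$, there is a policy with $\underline{\mathscr R}\ge1-\varepsilon$ whose order is at most*
$$C\Big(\sqrt{B\ln(2/\varepsilon)}+\ln(2/\varepsilon)\Big).$$
*If $\pi$ is a product distribution, $B$ may be replaced by $\sum_i\lambda_i^2$.*

This policy depends on $\beta$ and $\mathcal D$. Its order depends on the number of groups only through their total bias, and it matches the lower bound.

**Corollary 3.4 (The square-root law).** *Fix $\beta_0>0$ and $0<\varepsilon_0<1-\mathscr R_0$, and allow constants to depend on them. Suppose that all $\beta_i\ge\beta_0$ and that $\varepsilon\le\varepsilon_0$.*

*(a) If $\pi$ is $\rho$-independent, $s\ge C$, and $\varepsilon\ge e^{-s^2}$, then $k^\star(\pi,\beta,\varepsilon)=\Theta\big(s\sqrt{\ln(1/\varepsilon)}\big)$.*

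*(b) If $B\ge C$ and $\varepsilon\ge e^{-B}$, then $\max_\pi k^\star(\pi,\beta,\varepsilon)=\Theta\big(\sqrt{B\ln(1/\varepsilon)}\big)$.*

*Dependence on $p$.* If the $\beta_i$ are also bounded away from $1$, both expressions are $\Theta\big(\sqrt{p\ln(1/\varepsilon)}\big)$. For fixed $\varepsilon$, the policy then has $2^{O(\sqrt p\log p)}$ constraints in place of $2^p$.

### 3.3 Constraints That Do Not Depend on the Bias

**Theorem 3.5 (A common unknown bias).** *For all $\pi$ and $\varepsilon\in(0,1)$, there is a single policy of order at most $C\sqrt{p\ln(2/\varepsilon)}$ that has $\underline{\mathscr R}\ge1-\varepsilon$ for every $\mathcal D$ satisfying Assumption 1 and all $\beta_1=\dots=\beta_p$. Here $C$ depends only on $\eta$.*

**Theorem 3.6 (Proportional constraints need linear order).**

*(a) For all $\pi$, $\beta$, and $\varepsilon\in(0,1)$, the proportional policy of any order $k\ge8B+\ln(2/\varepsilon)$ has $\underline{\mathscr R}\ge1-\varepsilon$.*

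*(b) Let $\beta_1=\dots=\beta_p$ and $\pi_\sigma=\big((p+1)\binom p{|\sigma|}\big)^{-1}$. Then the proportional policy of order $k$ has*
$$\overline{\mathscr R}\le\mathscr R_0+C\sqrt{\frac{k+1}{\min\{p,B\}}}.$$

Take the population in (b), a fixed common bias, and $\sqrt p\ll k\ll p$. Making every $k$-way table proportional is then asymptotically as good as a lottery. Other bounds on the same tables, also chosen without knowing the bias, recover almost all the utility.

## 4 Overview of Proofs

### 4.1 Proof Overview of Theorem 3.1

Constraints of order $k$ make the decision maker use a cutoff $q(\sigma)$ on observed utility, where $q\in V_k$. The cutoff on latent utility is then $q/b$. Unless this quotient is of constant size, the intersection is admitted almost wholly or rejected almost wholly. Admitting whole intersections is no better than a lottery, so it suffices to prove Theorem 3.2.

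If $q$ tracked $b$ on most of the cube, then the set where $|q|$ exceeds a suitable multiple of $\sqrt b$ would resemble a halfspace. Its barycenter would be displaced by about $s$, measured in log-bias. We show that the displacement is $O(k)$ by comparing the diagonals of two families of orthogonal projections. Applying this on many disjoint blocks of coordinates rules out tracking even on a small set.

### 4.2 Proof Overview of Theorem 3.3

Conversely, a suitable target induces any polynomial cutoff that fills the $n$ positions. So we need a polynomial with $q/b\approx1$ on most of the population. Under independence, $\ell$ is concentrated and a Taylor polynomial works. In general, we first estimate $\ell$ from larger and larger samples of coordinates. Each correction takes few integer values, so its exponential can be interpolated exactly. A Taylor polynomial handles the final error, which has size about $\sqrt B$.

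## 5 Proofs

### 5.1 Preliminaries

Couple the pools by drawing an infinite sequence of utilities for each intersection and using initial segments. A *limit rate* is a limit point, as $m\to\infty$, of the vector of fractions selected from the intersections with $\pi_\sigma>0$. It is a rate vector.

**Lemma 5.1.** *Almost surely, the following hold for every policy of order $k$ and every limit rate $x$.*

*(a) Along the corresponding subsequence, the ratio of latent utilities tends to $\mathbb E_\pi U(x)/U(\eta)$.*

*(b) There is $q\in V_k$ such that $q(\sigma)=b(\sigma)Q(x_\sigma)$ whenever $0<x_\sigma<1$.*

*(c) If the policy has target $x^\circ$, then $x$ is the unique maximizer of $\mathbb E_\pi[bU(x')]$ over*
$$P(x^\circ)=\{\text{rate vectors }x':\ \mathbb E_\pi[(x'-x^\circ)f]=0\text{ for all }f\in V_k\}.$$

*Proof.* By the Glivenko–Cantelli theorem and uniform continuity of $Q$, almost surely the $j$-th largest utility in $I_\sigma$ is $Q(j/|I_\sigma|)+o(1)$, uniformly in $j$. The analogous statement holds for the whole pool. Within each intersection the decision maker takes the best candidates, which gives (a).

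For (b), let $T=\{\sigma:0<x_\sigma<1\}$. Let $z$ be an integer vector supported on $T$ with $\sum_\sigma z_\sigma f(\sigma)=0$ for all $f\in V_k$. The indicators of cells span $V_k$. So adding $z$ or $-z$ to the selected counts preserves every cell total, and is feasible far enough along the subsequence. It changes the observed utility by $\pm\sum_\sigma z_\sigma b(\sigma)Q(x_\sigma)+o(1)$. Optimality forces this sum to vanish. The orthogonal complement of $V_k|_T$ is a rational subspace, so such vectors $z$ span it. Hence $bQ(x)|_T\in V_k|_T$.

For (c), the bounds hold with equality, so $x\in P(x^\circ)$. Take $x'\in P(x^\circ)$ and $0<t<1$, and put $x^t=(1-t)x^\circ+tx'$. Consider the vectors that are supported on $\{x'\ne x^\circ\}$ and orthogonal to $V_k$. They form a rational subspace containing $\big(m\pi_\sigma(x^t_\sigma-x^\circ_\sigma)\big)_\sigma$. Round this vector to an integer point $z$ of the subspace, with error bounded independently of $m$.

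Since $0<x^t<1$ on $\{x'\ne x^\circ\}$, the counts $K+z$ are feasible for large $m$. Thus $\mathbb E_\pi[bU(x)]\ge\mathbb E_\pi[bU(x^t)]$. Let $t\to1$. Uniqueness follows from strict concavity. ∎

By Fatou's lemma, bounds on $\mathbb E_\pi U(x)/U(\eta)$ that hold for all limit rates also hold for $\underline{\mathscr R}$ and $\overline{\mathscr R}$. Define
$$\Delta(t)=U(\eta)+Q(\eta)(t-\eta)-U(t).$$
This function is continuous and nonnegative, and vanishes only at $\eta$. Every rate vector satisfies $U(\eta)-\mathbb E_\pi U(x)=\mathbb E_\pi\Delta(x)$.

**Lemma 5.2.** *For a rate vector $x$ and $0<\delta\le1/2$, let $A_\delta=\{\sigma:\delta\le x_\sigma\le1-\delta\}$. Put $\delta_0=\min\{\eta,1-\eta\}/2$. Then*
$$\mathscr R_0\le\frac{\mathbb E_\pi U(x)}{U(\eta)}\le\min\Big\{\mathscr R_0+C\big(\delta+\pi(A_\delta)\big),\ \ 1-c\big(1-\pi(A_{\delta_0})\big)\Big\}.$$

*Proof.* By concavity, $U(t)-tU(1)\in[0,1]$. Since $U(t)\le\min\{t,U(1)\}$, this difference is at most $\delta$ outside $[\delta,1-\delta]$. Taking expectations gives the lower bound and the first upper bound. The second holds because $\Delta\ge c$ outside $[\delta_0,1-\delta_0]$. ∎

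**Fact 5.3.** *Let $H,\Lambda\ge0$, and let $d\ge8H+\Lambda$ be an integer. Then $e^HH^{d+1}/(d+1)!\le e^{-\Lambda}$. Consequently, the degree-$d$ Taylor polynomial of $e^{-t}$ at $0$ has relative error at most $e^{-\Lambda}$ on $[-H,H]$.*

*Proof.* Since $(d+1)!\ge((d+1)/e)^{d+1}$ and $d+1\ge e^2H$, the left side is at most $e^{H-d-1}$. The second claim follows from Lagrange's form of the remainder. ∎

### 5.2 Proof of Theorem 3.2

We first treat uniform $\pi$, using the coordinates $y_i=1-2\sigma_i\in\{-1,1\}$. The key lemma is proved in Section 5.2.1.

**Lemma 5.4 (Barycenter bound).** *Let $q\in V_k$, $\gamma\in\mathbb R^p$, and $a>0$. The set $S=\{y:|q(y)|>ae^{\langle\gamma,y\rangle}\}$ satisfies*
$$\sum_{y\in S}\ \sum_{i=1}^p\tanh(2\gamma_i)\,y_i\le2k|S|.$$

Decreasing $a$ slightly shows that the lemma also holds with $\ge$ in the definition of $S$.

**Step 1: Split the exponent.** Choose $\gamma_i\ge0$ so that $\gamma_i+\tau_i=\lambda_i/2$, where $\tau_i=\tanh(2\gamma_i)$. Either $\tau_i\ge\lambda_i/4$, or $\gamma_i\ge\lambda_i/4$ and hence $\tau_i\ge\tanh(\lambda_i/2)$. In both cases $\min\{\lambda_i,1\}/4\le\tau_i<1$. For $J\subseteq[p]$, put
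$$Z_J=\sum_{i\in J}\tau_iy_i,\qquad v_J^2=\sum_{i\in J}\tau_i^2 .$$
We omit the subscript when $J=[p]$. Thus $v\ge s/4$.

Let $\psi=\ln(b/|q|)$, with $\psi=+\infty$ at zeros of $q$. Then $A=\{|\psi|\le R\}$. Write $\alpha=\pi(A)$. Once the coordinates outside $J$ are fixed,
$$\psi-Z_J=\text{constant}+\sum_{i\in J}\gamma_iy_i-\ln|q|.$$
Apply Lemma 5.4 on each such subcube and average. For every real $t$,
$$\mathbb E\big[(Z_J-2k)\,\mathbf 1\{\psi-Z_J<t\}\big]\le0,\tag{1}$$
and likewise with $\le t$ in the indicator.

**Step 2: Partition the coordinates.** For every integer $1\le N\le v^2/2$, there is a partition of $[p]$ into $N$ blocks with $v_J^2\ge v^2/(2N)$. To construct it, fill each block until it reaches this value. Each block then has $v_J^2<v^2/(2N)+1\le v^2/N$, so $N$ blocks can be filled. Put the remaining coordinates in the last block.

Each $Z_J$ is symmetric and has $\mathbb EZ_J^4\le3v_J^4$. The Hölder and Paley–Zygmund inequalities give
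$$\mathbb E|Z_J|\ge v_J/\sqrt3,\qquad\Pr[Z_J\ge v_J/2]\ge3/32.\tag{2}$$

**Step 3: Prove part (a).** Let $g(t)=1-\mathbf 1\{t<-R\}-\mathbf 1\{t\le R\}$. This function is nondecreasing. It equals $-1$, $0$, and $1$ below, on, and above $[-R,R]$, respectively. Hence, pointwise,
$$Z_J\big(g(\psi)-g(\psi-Z_J)\big)\ge\mathbf 1_A\cdot(|Z_J|-2R).$$
Indeed, the left side is always nonnegative, and it equals $|Z_J|$ on $A\cap\{|Z_J|>2R\}$.

By (1) and $\mathbb EZ_J=0$, we have $\mathbb E[Z_Jg(\psi-Z_J)]\ge-4k$. Sum over the $N$ blocks and put $W=\sum_J|Z_J|$ to obtain
$$\mathbb E[\mathbf 1_AW]-2RN\alpha\le\mathbb E[Zg(\psi)]+4kN\le v+4kN.$$
The blocks are independent, so $\operatorname{Var}W\le v^2$ and therefore $\mathbb E[\mathbf 1_AW]\ge\alpha\,\mathbb EW-v$. By (2), $\mathbb EW\ge v\sqrt{N/6}$. It follows that
$$\alpha\big(v\sqrt{N/6}-2RN\big)\le2v+4kN.$$

Take $N=\lfloor\min\{v/k,\ v^2/(100R^2)\}\rfloor$, where $v/0=\infty$. If $N=0$, the claim is trivial. Otherwise $N\le v^2/2$, and the factor multiplying $\alpha$ is at least $v\sqrt N/5$. So
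$$\alpha\le\frac{10}{\sqrt N}+\frac{20k\sqrt N}{v}\le C\Big(\sqrt{k/v}+R/v\Big).$$

**Step 4: Prove part (b).** Suppose that $k+R\le s^2/512$, so that $k+R\le v^2/32$. Let $S=\{\psi-Z<-2k-R\}$ and $S'=\{Z>2k+2R\}$. Then
$$A\cap S'\subseteq A\cap S\subseteq\{Z>2k\}.$$
Thus $(Z-2k)(\mathbf 1_{S'}-\mathbf 1_S)\le|Z-2k|\,\mathbf 1_{A^c}$ pointwise. By (1) and the Cauchy–Schwarz inequality,
$$\mathbb E[(Z-2k)\mathbf 1_{S'}]\le(v+2k)\sqrt{1-\alpha}.\tag{3}$$

Take $N=\lceil128(k+R)^2/v^2\rceil$. Since $v^2\ge32$, we have $N\le1+v^2/8\le v^2/2$. Put $H=v\sqrt{N/8}$, so $H\ge4(k+R)$. By (2) and independence of the blocks, $\Pr[Z\ge H]\ge(3/32)^N$. The left side of (3) is therefore at least $(H/2)(3/32)^N$. Also $v+2k\le4H$. Hence
$$\sqrt{1-\alpha}\ge\tfrac18(3/32)^N,$$
which proves (b).

**Step 5: Pass to $\rho$-independent populations.** Sample $\sigma$ as follows. Declare each coordinate free independently with probability $2\rho$. Set each non-free coordinate $i$ to $1$ with probability $(\Pr_\pi[\sigma_i=1]-\rho)/(1-2\rho)$. Then choose the free coordinates uniformly.

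Conditioned on the first two stages, the uniform case applies, after the fixed part of $b$ is absorbed into $q$. The parameter $s^2$ becomes the sum of $\min\{\lambda_i,1\}^2$ over free coordinates. This sum has mean $2\rho s^2$ and variance at most $2\rho s^2$. By Chebyshev's inequality, it is at least $\rho s^2$ except with probability $2/(\rho s^2)$.

In (a) we may assume $s\ge1$, so this probability is absorbed into $CR/s$. In (b) it is at most $1/2$ when $C$ is large enough. ∎

#### 5.2.1 Proof of Lemma 5.4

Increase $a$ slightly so that $S$ is unchanged and $|q(y)|\ne ae^{\langle\gamma,y\rangle}$ for every $y$. After adding a small constant to $q$, we may then assume that $q$ has no zeros. Put
$$u(y)=e^{\langle\gamma,y\rangle},\qquad\tau_i=\tanh(2\gamma_i),\qquad Z(y)=\sum_i\tau_iy_i.$$

Give functions on the cube the inner product $\sum_yf(y)f'(y)$. For a function $\phi$ without zeros, let $h_d^\phi(y)$ be the diagonal entry at $y$ of the orthogonal projection onto $\phi V_d$. We prove three statements about these entries.

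*The polynomial weight.* Let $X$ be binomial with parameters $p$ and $1/2$. The orthonormal basis of normalized monomials shows that $h^1_d(y)=\Pr[X\le d]$. Since $qV_d\subseteq V_{d+k}$,
$$\sum_{d=0}^ph_d^q(y)\le\sum_{d=0}^p\Pr[X\le d+k]\le\mathbb E[p+1-X+k]=\frac p2+1+k.\tag{4}$$

*The exponential weight.* Let $e_{i,0},e_{i,1}$ be an orthonormal basis of the functions on $\{-1,1\}$, with $e_{i,0}(y_i)$ proportional to $e^{\gamma_iy_i}$. Then
$$e_{i,0}(y_i)^2=\frac{1+\tau_iy_i}2,\qquad e_{i,1}(y_i)^2=\frac{1-\tau_iy_i}2 .$$
For $T\subseteq[p]$, let $e_T=\prod_{i\in T}e_{i,1}\prod_{i\notin T}e_{i,0}$. The quotient $e_T/u$ depends only on the coordinates in $T$. By counting dimensions, the $e_T$ with $|T|\le d$ form an orthonormal basis of $uV_d$.

For fixed $y$, the numbers $e_T(y)^2$ form a product probability distribution on the sets $T$, with mean size $(p-Z(y))/2$. Therefore
$$\sum_{d=0}^ph_d^u(y)=\sum_T(p+1-|T|)\,e_T(y)^2=\frac p2+1+\frac{Z(y)}2.\tag{5}$$

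*The comparison.* We have $q^2\ge a^2u^2$ on $S$ and $q^2\le a^2u^2$ off $S$. So every nonzero $f\in V_d$ satisfies
$$\frac{\sum_{y\in S}q(y)^2f(y)^2}{\sum_yq(y)^2f(y)^2}\ \ge\ \frac{\sum_{y\in S}u(y)^2f(y)^2}{\sum_yu(y)^2f(y)^2}.$$
Both sides are Rayleigh quotients on the same space $V_d$, each with its own inner product. By the Courant–Fischer theorem [8], each eigenvalue associated with the left side is at least the corresponding eigenvalue for the right side. For weight $\phi$, computing the trace in an orthonormal basis of $\phi V_d$ shows that the eigenvalues sum to $\sum_{y\in S}h_d^\phi(y)$. Thus
$$\sum_{y\in S}h_d^q(y)\ge\sum_{y\in S}h_d^u(y).\tag{6}$$

Sum (6) over $d$ and substitute (4) and (5). This gives $\sum_{y\in S}Z(y)/2\le k|S|$. ∎

### 5.3 Proof of Theorem 3.1

By enlarging $C$, we may assume $s\ge2$. Let $x$ be a limit rate, and take $q$ from Lemma 5.1(b). Let $M\ge1$ bound the density of $\mathcal D$. Then $F(w)\le Mw$ for $w\ge0$, so $Q(1-\delta)\ge\delta/M$. Hence
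$$\big|\ln(|q|/b)\big|\le R_\delta:=1+\ln(M/\delta)\quad\text{on }A_\delta.\tag{7}$$

With $\delta=1/s$, Theorem 3.2(a) gives
$$\pi(A_\delta)\le C\Big(\sqrt{k/s}+\frac{1+\ln(Ms)}s\Big)\le C\sqrt{\frac{k+1}s}.$$
With $\delta=\delta_0$, the number $R_\delta$ is a constant. If $k+1\le s^2/C$, Theorem 3.2(b) gives $1-\pi(A_{\delta_0})\ge\exp(-C(1+k^2/s^2))$. Lemma 5.2 now yields all the claims.

The proof of Lemma 5.1(a,b) is pathwise, so it also applies to bounds that depend on the realized utilities. ∎

### 5.4 Proof of Theorem 3.3

We begin with the sampling scheme, adapted from [1].

**Lemma 5.5.** *Let $f(\sigma)=\sum_ia_i\sigma_i$, where $a_i\ge0$ and $\sum_ia_i\le1$. Let $r\ge0$ be an integer, let $0<\delta\le1/2$, and put*
$$\Lambda=\ln(4/\delta),\qquad H_j=3\cdot2^j\sqrt{\Lambda+r-j+1}.$$
*For every $\pi$, there are linear forms $D_0,\dots,D_r$ with integer coefficients and a linear form $D_*$ such that*
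$$4^rf=D_*+\sum_{j=0}^r4^{r-j}D_j,$$
*and the set*
$$\Gamma=\{\sigma:\ |D_*|\le2^r\sqrt\Lambda\ \text{ and }\ |D_j|\le H_j\text{ for all }j\}$$
*has $\pi(\Gamma)\ge1-\delta$. Moreover, $\sum_jH_j=O(2^r\sqrt\Lambda)$.*

*Proof.* Consider a random linear form that equals $\sigma_i$ with probability $a_i$, and is zero with the remaining probability. Let $Y_j$ be the sum of $4^j$ independent copies. For fixed $\sigma$, Hoeffding's inequality [7] shows that
$$|Y_j-4^jf|\le2^j\sqrt{\Lambda+r-j}\quad\text{for all }0\le j\le r,\tag{8}$$
except with probability at most $\sum_j2e^{-2(\Lambda+r-j)}\le\delta$. By averaging, we can fix the forms $Y_j$ so that (8) holds on a set of $\pi$-measure at least $1-\delta$.

Put $D_0=Y_0$, $D_j=Y_j-4Y_{j-1}$ for $j\ge1$, and $D_*=4^rf-Y_r$. The identity telescopes, and (8) implies $\sigma\in\Gamma$. The last claim follows from the convergence of $\sum_i2^{-i}\sqrt{i+2}$. ∎

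Now put $\delta=\min\{\eta/2,\ \varepsilon U(\eta)/5\}$ and $\Lambda=\ln(4/\delta)$, so $\Lambda\le C\ln(2/\varepsilon)$.

**Step 1: Approximate the bias.** We find a polynomial $q$ of degree $k=O(\sqrt{B\Lambda}+\Lambda)$ and a set $\Gamma$ such that
$$\pi(\Gamma)\ge1-\delta\qquad\text{and}\qquad|q/b-1|\le\delta\ \text{ on }\Gamma.\tag{9}$$
If $B\le1$, apply Fact 5.3 to $\ell$. Otherwise, apply Lemma 5.5 with $f=\ell/B$ and $B\le4^r<4B$. Then
$$b=e^{-BD_*/4^r}\prod_{j=0}^re^{-BD_j/4^j}.$$

On $\Gamma$, the form $D_j$ takes at most $2H_j+1$ values. By interpolation, its factor agrees there with a polynomial of degree at most $2H_j$. Also, $|BD_*/4^r|\le\sqrt{B\Lambda}$ on $\Gamma$. So Fact 5.3 approximates the first factor to relative error $\delta$ in degree $O(\sqrt{B\Lambda}+\Lambda)$. The product of these polynomials satisfies (9).

If $\pi$ is a product distribution, Hoeffding's inequality gives $|\ell-\mathbb E_\pi\ell|\le(\Lambda\sum_i\lambda_i^2)^{1/2}$ with probability at least $1-\delta$. Applying Fact 5.3 to $\ell-\mathbb E_\pi\ell$ gives (9) with $\sum_i\lambda_i^2$ in place of $B$.

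**Step 2: Turn the polynomial into constraints.** For $\kappa\in[0,2]$, define
$$x^\circ_\sigma=1-F\big(\kappa q(\sigma)/b(\sigma)\big).$$
The mean of $x^\circ$ is continuous in $\kappa$ and equals $1$ at $\kappa=0$. At $\kappa=2$, the vector $x^\circ$ vanishes on $\Gamma$, so its mean is at most $\delta<\eta$. Fix $\kappa$ so that the mean is $\eta$, and use the order-$k$ policy with target $x^\circ$.

For each $\sigma$, the value $x^\circ_\sigma$ maximizes $b(\sigma)U(t)-\kappa q(\sigma)t$ over $t\in[0,1]$. Since $\mathbb E_\pi[qx]$ is constant on $P(x^\circ)$, the vector $x^\circ$ maximizes $\mathbb E_\pi[bU(x)]$ there. By Lemma 5.1(c), it is the only limit rate.

**Step 3: Bound the loss.** On $\Gamma$, the same pointwise optimality gives
$$U(\eta)-U(x^\circ)\le\kappa\,\frac qb\,(\eta-x^\circ)\le\kappa(\eta-x^\circ)+2\delta.$$
Off $\Gamma$, we have $U(\eta)-U(x^\circ)\le1\le\kappa(\eta-x^\circ)+3$. Taking expectations yields
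$$U(\eta)-\mathbb E_\pi U(x^\circ)\le5\delta\le\varepsilon U(\eta).\qquad∎$$

### 5.5 Proof of Corollary 3.4

The upper bounds follow from Theorem 3.3, since $\sum_i\lambda_i^2=O(s^2)$ when all $\beta_i\ge\beta_0$.

For the lower bounds, put $L=\ln(1/\varepsilon)$. Suppose that $\pi$ is $\rho$-independent and that a policy of order $k$ achieves ratio $1-\varepsilon$. Let $C_1$ be the constant in Theorem 3.1. The first bound of that theorem gives $k+1\ge cs$. If $L\ge2C_1$, the second gives either $k+1>s^2/C_1$ or $k^2\ge s^2L/(2C_1)$. So, for large $s$,
$$k\ge cs\min\{\sqrt L,\ s\}.\tag{10}$$
This proves (a). The derivation of (10) does not use $\beta_0$.

For (b), greedily partition $[p]$ into $N=\Theta(B)$ blocks, each with $\sum\lambda_i\ge1$. Let $\pi$ make the coordinates within each block equal, with the common values independent and uniform. This instance is the uniform population on $N$ merged groups, for which $s^2=N$. Every nonempty cell of order $k$ is a cell of order $k$ for the merged groups. Now apply (10) and $L\le B$. ∎

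### 5.6 Proof of Theorem 3.5

Put $\delta=\min\{\varepsilon,(1-\eta)/2\}$. Apply Lemma 5.5 with $p\le4^r<4p$ and $f=|\sigma|/4^r$. In this case $D_*$ is also integer-valued. We construct polynomials of two kinds, all of degree at most $k=O(\sqrt{p\Lambda})$.

- For each form $D$ in the definition of $\Gamma$, with bound $H$, take $\prod_{a\in\mathbb Z,\,|a|\le H}(D-a)^2$. The sum $G$ of these products is nonnegative and vanishes exactly on $\Gamma$.
- The values of the forms determine $|\sigma|$. By Lagrange interpolation on the grid of their allowed values, each indicator $\mathbf 1\{|\sigma|=t\}$ agrees on $\Gamma$ with a polynomial $G_t$.

Use the order-$k$ policy with target $x^\circ=\eta\mathbf 1_\Gamma/\pi(\Gamma)$. It depends on neither $\beta$ nor $\mathcal D$.

Any $x\in P(x^\circ)$ has $\mathbb E_\pi[xG]=0$, so it vanishes off $\Gamma$. Testing against $G_t$ then shows that $x$ and $x^\circ$ have the same mean on each layer $\Gamma\cap\{|\sigma|=t\}$. When the bias parameters are equal, $b$ is constant on each layer. By Jensen's inequality, $x^\circ$ maximizes $\mathbb E_\pi[bU(x)]$ over $P(x^\circ)$. By Lemma 5.1, the limiting ratio is
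$$\frac{\pi(\Gamma)\,U(\eta/\pi(\Gamma))}{U(\eta)}\ge\pi(\Gamma)\ge1-\varepsilon.\qquad∎$$

### 5.7 Proof of Theorem 3.6

Let $x$ be the limit rate given by Lemma 5.1(c).

**Part (a).** Let $q$ be the degree-$k$ Taylor polynomial of $e^{-t}$, evaluated at $\ell\in[0,B]$. Then $|b-q|\le B^{k+1}/(k+1)!$. Optimality gives $\mathbb E_\pi[bU(x)]\ge U(\eta)\mathbb E_\pi b$, and feasibility gives $\mathbb E_\pi[q(x-\eta)]=0$. Hence
$$e^{-B}\,\mathbb E_\pi\Delta(x)\le\mathbb E_\pi[b\Delta(x)]\le Q(\eta)\,\mathbb E_\pi[(b-q)(x-\eta)]\le2\eta Q(\eta)\frac{B^{k+1}}{(k+1)!}.$$
Since $\eta Q(\eta)\le U(\eta)$, Fact 5.3 gives $\mathbb E_\pi\Delta(x)\le\varepsilon U(\eta)$.

**Part (b).** Write $\lambda=B/p$. By uniqueness, $x$ is invariant under permutations of the coordinates. Averaging the polynomial of Lemma 5.1(b) over these permutations gives $G(|\sigma|)$, where $G$ is univariate of degree at most $k$. By (7), every layer in $A_\delta$ has its index in
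$$E=\{t\in\mathbb R:|h(t)|\le R_\delta\},\qquad h(t)=\ln|G(t)|+\lambda t.$$
We bound the number of integers in $E$. We may assume $G\ne0$, since otherwise $E$ is empty.

We use the weak-type inequality for the Hilbert transform [10]: for a finite positive measure $\nu$ on $\mathbb R$, the set where $\big|\mathrm{p.v.}\!\int(t-z)^{-1}d\nu(z)\big|>a$ has length $O(\nu(\mathbb R)/a)$. The function
$$G'(t)/G(t)=\sum_{G(\zeta)=0}\operatorname{Re}\frac1{t-\zeta}$$
is such a transform with $\nu(\mathbb R)\le k$. Each real root contributes a unit point mass, and each non-real root contributes its Poisson kernel. So the set where $|G'/G|>\lambda/2$ has length $O(k/\lambda)$. Outside that set, $h'\ge\lambda/2$.

The real zeros of $G$ and $G'+\lambda G$ divide the line into at most $2k+1$ intervals on which $h$ is monotone. Within each, $E$ is an interval, and its part with $h'\ge\lambda/2$ has length at most $4R_\delta/\lambda$. Thus $E$ contains $O\big((k+1)(1+R_\delta/\lambda)\big)$ integers.

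Each layer has mass $1/(p+1)$. Therefore $\pi(A_\delta)\le CR_\delta\xi$, where $\xi=(k+1)/\min\{p,B\}$. If $\xi\ge1/2$, the claim is trivial. Otherwise, take $\delta=\xi$ in Lemma 5.2 and use $\xi R_\xi\le C\sqrt\xi$. ∎

## 6 Conclusions, Limitations, and Future Work

Under multiplicative bias, the order of constraints needed to recover the latent utility grows, in the worst case, as the square root of the total log-bias. Far below that order, no choice of bounds improves on a lottery by more than a vanishing amount. At that order the choice matters, since proportional bounds can need quadratically larger order.

Our results take the pool size to infinity before the number of groups, and we have not optimized constants. They describe scaling, and do not prescribe a policy for a small pool. The positive results also optimize aggregate utility only. The policies of Theorems 3.3 and 3.5 may exclude some intersections of small total mass altogether, whereas the fully intersectional constraints of [11] protect every intersection.

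Two questions remain open. First, we do not know whether order $o(p)$ can suffice when the bias parameters are both unequal and unknown. Second, we do not know whether $\sqrt{k/s}$ in Theorem 3.2(a) can be improved to $k/s$. That would leave the threshold unchanged but sharpen the bound below it.
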